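# Exact Recovery of Varying-coefficient Models with Structural Changes: the Critical Signal Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how strong the signal must be for every jump point and every active covariate of a piecewise constant regression model to be recovered without error. Suppose there are $p$ Gaussian covariates and at most $B$ jump points, at least $\rho$ observations apart. Each jump changes at most $d$ coefficients, and at most $K$ are active at a time. Under a mild growth condition, the critical signal-to-noise ratio for error probability $\alpha$ has order

$$\max\Big\{\frac B\alpha,\ \frac1{\sqrt d}\Big(\frac B\alpha\Big(\frac pd\Big)^{d}\Big)^{1/(\rho-d)}\Big\},$$

with no logarithmic gap. This holds for every $\rho>d$ when $K$ is bounded, and for every $K$ when $\rho-d\ge d\log(eK/d)$. In all cases, blocks of $d+1$ observations suffice at a large enough signal strength, while blocks of $d$ observations never do. The upper bound is attained by a sequential procedure, which runs in polynomial time if $d$ is fixed or $\rho\gtrsim d\log p+\log(B/\alpha)$.

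## 1 Introduction

We observe

$$Y_i=X_i'\beta_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with i.i.d. covariates $X_i\in\mathbb R^p$ and independent $N(0,\sigma^2)$ errors. The path $i\mapsto\beta_i$ is sparse and piecewise constant. Kolar, Song and Xing [1] posed the problem of learning its structure exactly: which coefficient jumps at which time, and which covariates are active between jumps. Their Theorems 1 and 2 give sufficient conditions for a two-stage Lasso procedure. As Section 2 shows, their design condition cannot hold when $p\ge2$.

This paper proves exact recovery under conditions that can be met, and gives matching lower bounds. The threshold has two terms. The first is the cost of dating the jumps. It is linear in their number, because a single $X_i$ nearly orthogonal to a jump hides its date. The second is the cost of naming the covariates that change. It involves the number $\rho-d$ of observations left over after the new values have been fitted.

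Work after [1] has concentrated on approximate localization. Rinaldo et al. [2] and Xu et al. [3] obtain nearly optimal localization errors and limit laws, respectively. They assume bounded coefficients or jumps and, at a fixed noise level, blocks of length at least of order $K\log(np)$. Gao and Wang [4] need only the jumps to be sparse, but require $p<n$. Covariance scanning [5, 6] dispenses with sparsity. However, its signal condition grows with the size of the coefficients, and the localization bound in [5] stays at least logarithmic however large the jumps are. These results address weak signals, for which exact recovery is impossible, and we do not supersede them there. Thresholds for exact dating are known for mean shifts [7]. To our knowledge, none was known for model (1).

The closest algorithmic precedent is Vaswani's idea of running sparse recovery on least squares residuals [8], which we borrow. Her analysis uses more than $K$ measurements at each time step. We have one per step, and a whole block may contain far fewer than $K$. Support recovery within a single block is the static problem studied in [9, 10].

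## 2 Preliminaries

Following [1], set $\beta_0=0$, so that initial values count as jumps; Section 5 treats a general starting vector. Let $T_1<\dots<T_{B'}$ be the times $i$ with $\beta_i\ne\beta_{i-1}$, and put $T_{B'+1}=n+1$. Block $j$ is $[T_j,T_{j+1})$, and $\gamma_j$ is the coefficient vector on it, with $\gamma_0=0$. Write

$$\delta_j=\gamma_j-\gamma_{j-1},\qquad D_j=\operatorname{supp}\delta_j,\qquad S_j=\operatorname{supp}\gamma_j .$$

The *pattern* is the list $(T_j,D_j,S_j)_{j\le B'}$. It determines the jump set $\mathcal J=\{(k,T_j):k\in D_j\}$, which is the target of Theorem 1 in [1].

Fix $1\le d\le K\le p$ and $1\le B\le n$. The class $\mathcal C(a)$ consists of the paths with $B'\le B$ such that, for $j=1,\dots,B'$,

- $T_{j+1}-T_j\ge\rho$, $|D_j|\le d$ and $|S_j|\le K$;
- every nonzero entry of $\delta_j$ and $\gamma_j$ has magnitude at least $a$.

No upper bound is placed on the coefficients. Unless stated otherwise, $m:=\rho-d\ge1$. For $0<\alpha\le1/20$ define

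$$M=\max\Big\{1,\frac{(p/d)^{d/m}}{\sqrt d}\Big\},\qquad \Psi=\max\Big\{\frac B\alpha,\ \Big(\frac B\alpha\Big)^{1/m}M\Big\}.$$

This $\Psi$ equals the expression in the abstract. We write $|u|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Constants $C,c>0$ may change between lines.

The analysis in [1] rewrites (1) as a regression on the $np$ temporal differences. The resulting design $X^\dagger$ consists of $p$ lower triangular $n\times n$ matrices placed side by side. Both theorems there need every set of $C|\mathcal J|^2$ columns to be well conditioned, where $C>1$ and $|\mathcal J|\ge7$.

**Lemma 1.** *If $p\ge2$, then $X^\dagger$ has two linearly dependent columns.*

Indeed, the last column of each triangular matrix is a multiple of the $n$-th coordinate vector. We therefore do not use this reformulation.

## 3 A sequential procedure for recovering the pattern

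Let $\mathcal F$ be the set of vectors with between $1$ and $d$ nonzero entries, each of magnitude at least $a$. Put

$$\eta=\frac{\alpha}{20B},\qquad \lambda^2=2\log\frac8{\eta^4}+\frac{6\log n}{\rho-1}.$$

Start from $s=1$, $\hat\gamma=0$, $P=0$, $\hat S=\emptyset$, and repeat the following *pass*.

1. **Alarm.** For $i\ge s$ let $r_i=Y_i-X_i'\hat\gamma$. Flag row $i$ if $|r_i|>\lambda\sigma\sqrt{1+X_i'PX_i}$. Call $t\in[s,n-\rho+2]$ an alarm if, for each $k=1,\dots,\rho-1$, at least $k/3$ of the rows $t,\dots,t+k-1$ are flagged. Take the first alarm $t$, or stop if there is none.

2. **Date.** If $t=s$, set $\hat T=t$. Otherwise obtain $\hat T$ from
$$\min_{T\in\{t-1,t\},\ b\in\mathcal F}\ \sum_{i=t-1}^{t+\rho-2}\big(r_i-1\{i\ge T\}X_i'b\big)^2 .$$
Stop if $\hat T+\rho-1>n$.

3. **Covariates.** Let $\hat b$ minimize $\sum_{i=\hat T}^{\hat T+\rho-1}(r_i-X_i'b)^2$ over $\mathcal F$, and let $\hat D=\operatorname{supp}\hat b$. Replace $\hat S$ by
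$$(\hat S\setminus\hat D)\cup\{k\in\hat D:|\hat\gamma_k+\hat b_k|\ge a/2\},$$
and record $(\hat T,\hat D,\hat S)$.

4. **Refit.** Set $s=\hat T+\rho$. Fit rows $1,\dots,s-1$ by ordinary least squares over the linear space of paths whose jumps and supports are contained in those recorded. Let $\hat\gamma$ be the fitted vector on the latest block, and $\sigma^2P$ its usual least squares covariance matrix.

The fit in Step 4 is almost surely unique, since each block adds at most $d$ parameters and more than $d$ rows. The procedure uses neither $K$ nor the covariance of the design.

## 4 Theoretical analysis

All proofs are in the Appendix.

### 4.1 Recovering jump points and covariates

**A1:** $X_i\sim N(0,\Sigma)$ with $\Sigma\succeq I$.

The lower bound only fixes the scale. We write $|u|_\Sigma=|\Sigma^{1/2}u|$, so that $|u|_\Sigma\ge|u|$.

**A2:** $\log(n/\alpha)\le\kappa(\rho+\log p)$ for a constant $\kappa\ge1$.

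This holds if $n/\alpha$ is polynomial in $p$, and also if $\rho\gtrsim\log(n/\alpha)$.

**Theorem 1.** *Assume A1 and A2. There is a constant $C$, depending only on $\kappa$, such that if*

$$\frac a\sigma\ \ge\ C^{\rho/m}\Big(\frac Kd\Big)^{d/(2m)}\Psi,\tag{2}$$

*then for every path in $\mathcal C(a)$ the procedure returns the true pattern with probability at least $1-\alpha$.*

**Remark.** To recover $\mathcal J$ alone, no assumption on the levels $\gamma_j$ is needed. Use the update $\hat S\cup\hat D$ in Step 3. The same proof then applies with $D_1\cup\dots\cup D_j$ in place of $S_j$, and $K=\min(p,dB)$.

A block may be far too short to re-estimate the active coefficients, so estimation errors are inherited from block to block. The next lemma bounds them uniformly in the number of blocks.

**Lemma 2.** *Assume A1. Let $\tilde\gamma_j$ be the output of Step 4 when the first $j$ entries of the true pattern are supplied, and let $v_j^2=\sigma^2+|\tilde\gamma_j-\gamma_j|_\Sigma^2$. For an absolute constant $C_0$ and every $j$,*

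$$\|v_j\|_{m+1/2}\le\sigma H,\qquad H:=C_0^{\rho/m}(K/d)^{d/(2m)} .$$

### 4.2 Limits of exact recovery

Let $R(a)=\inf_{\hat{\mathcal J}}\sup_{\mathcal C(a)}\mathbb P(\hat{\mathcal J}\ne\mathcal J)$ under $\Sigma=I$, where the infimum is over all estimators.

**Theorem 2.** *Let $p\ge2d$. The following hold with an absolute constant $c>0$.*

*(a) If $B\ge2$, $n\ge B(\rho+1)$ and $a/\sigma\le c^{\rho/m}\Psi$, then $R(a)>\alpha$.*

*(b) If $\rho\le d\le n$, then $R(a)\ge c_d>0$ for all $a$ and $\sigma$, where $c_d$ depends only on $d$.*

*(c) Let $\rho\ge2d$, $p\ge2K$, $n\ge B\rho$ and $h=\min(B,\lfloor K/d\rfloor)$. If $a\sqrt d\ge\sigma h^{d/(2m)}$, then*

$$R(a)\ge\frac14\min\Big\{1,\ c^\rho h^{d/2}\Big(\frac pd\Big)^d\Big(\frac{\sigma}{a\sqrt d}\Big)^m\Big\}.$$

Theorems 1 and 2(a) together give the critical signal strength $a^*=\inf\{a:R(a)\le\alpha\}$.

**Corollary 1.** *Assume A2, $p\ge2d$, $B\ge2$ and $n\ge B(\rho+1)$. If $K$ is bounded, or if $m\ge d\log(eK/d)$, then $a^*\asymp\sigma\Psi$.*

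In both cases $\rho/m$ and $(K/d)^{d/(2m)}$ are bounded, which proves the corollary. For example, fix $K$ and $\rho>d$, and let $p\to\infty$ with $n$ polynomial in $p$. Sparsistent learning is then possible if and only if

$$\frac{a/\sigma}{B+(Bp^d)^{1/(\rho-d)}}\to\infty .$$

Part (c) shows that (2) cannot be freed of $K$ in general. Fix $\alpha$, $d\ge3$ and $\rho\ge2d$, and let $B=K/d\to\infty$ with $p\ge B^m$. Then $\Psi\asymp(Bp^d)^{1/m}$, whereas $a^*/\sigma\gtrsim(B^{d/2}p^d)^{1/m}$.

## 5 Practical considerations

Each minimization over $\mathcal F$ splits into at most $(2p+1)^d$ convex quadratic programs, one for each signed support. For longer blocks the enumeration can be avoided. After an alarm at $t$, solve

$$\min_b\sum_k|b_k|\quad\text{subject to}\quad\sum_{i=t}^{t+\rho-2}(r_i-X_i'b)^2\le(\rho-1)(a/50)^2.\tag{3}$$

Threshold the solution at $a/2$, and restrict $\mathcal F$ in this pass to the resulting signed support. Stop if (3) is infeasible or the restricted set is empty.

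**Proposition 1.** *(a) Suppose $p\ge2$, $\max_k\Sigma_{kk}\le\Lambda$ and $\rho\ge C(\Lambda d\log p+\log(B/\alpha))$. Then Theorem 1 holds for this polynomial-time variant, and (2) reduces to the optimal condition $a/\sigma\ge CB/\alpha$.*

*(b) Suppose the path starts from an unknown $K$-sparse vector $\gamma_0\ne0$ whose nonzero entries have magnitude at least $a$, and $T_1>\rho_0:=3\rho\lceil K/d\rceil$. Initialize by running Steps 3 and 4 at $\hat T=1$ with $(K,\rho_0)$ in place of $(d,\rho)$. Then Theorem 1 still holds.*

## 6 Discussion

Exact recovery is governed mainly by how many coefficients change at once. The number that are active does not affect the order of the threshold once $\rho-d\ge d\log(eK/d)$. For shorter blocks and unbounded $K$, our general bounds differ by a factor $C^{\rho/m}(K/d)^{d/(2m)}$. Theorem 2(c) shows that some growth in $K$ is necessary, but we have not found its exact form. The procedure also takes $a$, $\sigma$, $d$, $\rho$ and $B$ as inputs, and the proofs rely on Gaussian covariates.

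## Appendix

### A Proof of Lemma 2

We compare an arbitrary pattern with one in which every jump activates new covariates. For the latter, a version of Bartlett's decomposition gives an exact formula.

A *staircase* is a matrix $A$ whose $k$-th column has standard Gaussian entries in its last $n_k$ rows and zeros elsewhere. The entries are independent, $n_1\le n_2\le\cdots$, and $\nu_k:=n_k-k+1\ge1$. The *$L$-staircase* has $L$ groups of $d$ columns, with $n_k=r\rho$ in group $r$. Its values $\nu_k$ are $rm+i$ for $1\le r\le L$ and $1\le i\le d$.

**Lemma 3.** *Let $A$ be a staircase, and $Z$ an independent standard Gaussian matrix with $l$ rows.*

*(a) $\det(I_l+Z(A'A)^{-1}Z')$ has the law of $\prod_k(1+\chi^2_l/\chi^2_{\nu_k})$, with all variables independent.*

*(b) Let $l=1$ and $q=m+1/2$. For the $L$-staircase,*

$$\big\|(1+Z(A'A)^{-1}Z')^{1/2}\big\|_q\le\big(C(1+Lm/d)\big)^{d/(2m)}.$$

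*Appending $K$ columns with $\nu_k\ge q+K$ multiplies this bound by at most $e$.*

*Proof.* (a) Let $A_+$ be $A$ with the rows of $Z$ appended. The determinant equals $\det(A_+'A_+)/\det(A'A)$. Each Gram determinant is the product of the squared distances of the columns from the span of their predecessors.

Condition on the first $k-1$ columns of $A_+$. For $A$, the $k$-th distance is the length of the projection of a standard Gaussian vector onto a space of dimension $\nu_k$. This space consists of the vectors supported on the last $n_k$ rows and orthogonal to the earlier columns. The corresponding space for $A_+$ has dimension $\nu_k+l$, and contains the first after padding with zeros. The ratio of squared distances therefore has the law of $1+\chi_l^2/\chi^2_{\nu_k}$, independently of the earlier columns.

(b) Let $f(x)=\Gamma((x+1)/2)/\Gamma(x/2)$. The moments of the beta law give

$$\mathbb E(1+\chi_1^2/\chi_\nu^2)^{q/2}=f(\nu)/f(\nu-q).$$

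The derivative $(\log f)'(x)=\int_0^\infty e^{-xt}(1+e^{-t})^{-1}dt$ is decreasing and at most $1/x$. Also $f(x)\asymp\sqrt x$ for $x\ge1/2$. By concavity of $\log f$,

$$\frac{f(rm+i)}{f(rm+i-q)}\le\left(\frac{f(rm+i-\frac12)}{f((r-1)m+i-\frac12)}\right)^{q/m}.$$

The product over $r$ telescopes. The $q$-th moment is thus at most $(C^d(Lm+d)^d/d!)^{q/(2m)}$, and $d!\ge(d/e)^d$ gives the bound. Each appended column multiplies the moment by at most $e^{q/K}$. ∎

*Proof of Lemma 2.* Take $L=\lceil2K/m\rceil$, and first suppose $j>L$. Relabel blocks $j-L,\dots,j$ as $0,\dots,L$, and keep only the first $\rho$ rows of each. In the coordinates $\theta_l=\Sigma^{1/2}\gamma_l$, these rows form independent standard Gaussian matrices $G_l$.

Put $\theta_{-1}=0$, $U_0=\Sigma^{1/2}\mathbb R^{S_0}$, and $U_l=\Sigma^{1/2}\mathbb R^{D_l}$ for $l\ge1$. Their dimensions are at most $d_0=K$ and $d_l=d$. Consider the linear model whose only constraints are $\theta_l-\theta_{l-1}\in U_l$. On $V_l=U_0+\dots+U_l$ define the quadratic forms

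$$Q_l^-(\theta)=\min\Big\{\sum_{k<l}|G_k\theta_k|^2:\theta_l=\theta\Big\},\qquad Q_l(\theta)=Q_l^-(\theta)+|G_l\theta|^2,$$

where the minimum is over sequences obeying the constraints.

In this model, the least squares estimator of $\theta_L$ has covariance $\sigma^2Q_L^{-1}$ on $V_L$. It uses fewer rows and fewer constraints than $\tilde\gamma_j$. By the Gauss–Markov theorem, its covariance dominates that of $\Sigma^{1/2}\tilde\gamma_j$, given the design.

Define starred objects in the same way from mutually orthogonal spaces $U_l^*$ of dimension exactly $d_l$. Then $Q_L^*$ is the Gram form of the $L$-staircase with $K$ columns appended. These columns have

$$\nu_k\ge(L+1)\rho-Ld-K+1\ge q+K .$$

Write $\mu_i$ for the $i$-th smallest eigenvalue. We couple the two models so that

$$\mu_i(Q_l)\ge\mu_i(Q_l^*)\quad\text{for all }i\le\dim V_l.\tag{4}$$

Assume (4) for $l-1$; for $l=0$ there is nothing to assume. First we show $\mu_{i+d_l}(Q_l^-)\ge\mu_i(Q_{l-1})$. Suppose $Q_l^-(\theta)\le\mu|\theta|^2$ on a subspace $E$ of dimension $i+d_l$. Then $E\cap U_l^\perp$ has dimension at least $i$. For $\theta$ in this intersection, choose a minimizing $\theta_{l-1}$ that depends linearly on $\theta$. Since $\theta$ is the projection of $\theta_{l-1}$ onto $U_l^\perp$, this map is injective and

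$$Q_{l-1}(\theta_{l-1})=Q_l^-(\theta)\le\mu|\theta|^2\le\mu|\theta_{l-1}|^2 .$$

The Courant–Fischer formula gives the claimed inequality.

The spectrum of $Q_l^{*-}$ is that of $Q_{l-1}^*$ together with $d_l$ zeros. Hence $\mu_i(Q_l^-)\ge\mu_i(Q_l^{*-})$ for $i\le\dim V_l$. Matching eigenvectors gives an isometry $O:V_l\to V_l^*$, depending only on earlier rows, with $Q_l^-\ge Q_l^{*-}\circ O$. By rotation invariance we may take $G_l=G_l^*O$ on $V_l$. Then $Q_l\ge Q_l^*\circ O$, which proves (4).

Given the design, $v_j^2/\sigma^2-1$ is a weighted sum of independent $\chi_1^2$ variables. By (4), its ordered weights are bounded by the eigenvalues of $(Q_L^*)^{-1}$. So $\|v_j/\sigma\|_q$ obeys the bound of Lemma 3(b). It remains to use

$$1+Lm/d\le3(K/d)(1+m/d),\qquad(1+m/d)^{d/m}\le e .$$

If $1\le j\le L$, use blocks $1,\dots,j$ and compare with the $j$-staircase, with no columns appended. The case $j=0$ is trivial. ∎

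### B Fits on a single window

In this section $(x_i,\xi_i)$, $i\le\rho$, are i.i.d. centered jointly Gaussian pairs, with $x_i\sim N(0,\Sigma)$ and $\operatorname{Var}\xi_i=v^2\le(a/100)^2$. The noise $\xi_i$ may be correlated with $x_i$. Fix $\delta\in\mathcal F$ with support $D$. The estimates below are small-ball bounds in the spirit of [11], adapted to this correlation. We use three elementary facts.

**(F1)** For $z$ standard Gaussian in $\mathbb R^r$, bounding the density gives $\mathbb P(|z|\le t)\le(t\sqrt{e/r})^r$. For $r=1$ the probability is also at most $t$.

**(F2)** Let $G$ be standard Gaussian with at most $\rho$ rows $g_i$ and at most $\rho+1$ columns. Put $N=\sqrt\rho+\|G\|_{\rm op}$ and $z_i=g_i'u_i$, for fixed unit vectors $u_i$. Then $N\le N_\perp+|z|$, where $N_\perp$ is independent of $z$ and $\|N_\perp\|_\rho\le C\sqrt\rho$. To see this, define $N_\perp$ from the rows $g_i-z_iu_i$, and use Jensen's inequality and Gaussian concentration.

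**(F3)** With $\omega=(p/d)^{1/m}$, we have $\omega^l/\sqrt l\le2M$ for $1\le l\le d$. By log-convexity in $l$, only $l=1$ needs checking. If $\omega>2$, then $\omega^{d-1}\ge\sqrt d$, so $\omega\le M$.

Let $\phi(b)$ be one of the three maps $b-\delta$, $b$ or $-\delta$, and set

$$F(b)=\big(x_1'\phi(b),\ x_2'(b-\delta),\dots,x_\rho'(b-\delta)\big).$$

These are the errors in the fitted values when the jump is dated correctly, one step early, or one step late.

**Lemma 4.** *With probability at least $1-C^\rho(Mv/a)^m$, every $b\in\mathcal F$ with $|F(b)|\le2|\xi|$ has support $D$ and satisfies $|b-\delta|_\Sigma<a/4$.*

*Proof.* Fix a support $S$, and let $l=|S\setminus D|$. Put $R=a\sqrt{l\vee1}$ if $S\ne D$, and $R=a/4$ if $S=D$. A violating $b$ with support $S$ has $|b|_\Sigma\ge R$ and $|b-\delta|_\Sigma\ge R$. We show that

$$\mathbb P(\text{a violating }b\text{ with support }S\text{ exists})\le C^\rho(v/R)^m.\tag{5}$$

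Represent $\xi_i$ and the variables $x_i'u$, for $u\in\mathbb R^S+\mathbb R\delta$, as linear forms in a standard Gaussian $g_i\in\mathbb R^{d+2}$. Let $N$ be as in (F2). Then $|\xi|\le vN$, and $F$ is $N$-Lipschitz on $\mathbb R^S$ for $|\cdot|_\Sigma$. If a violating vector exists, then $|F|\le3vN$ throughout a $|\cdot|_\Sigma$-ball of radius $v$ contained in

$$E=\{b\in\mathbb R^S:\ |b|_\Sigma\ge R/2,\ |b-\delta|_\Sigma\ge R/2\}.$$

Normalize Lebesgue measure on $\mathbb R^S$ so that such a ball has volume one. By Markov's inequality, the probability in (5) is at most

$$\int_E\mathbb P(|F(b)|\le3vN)\,db.\tag{6}$$

Fix $b\in E$. Then $F(b)=(s_1z_1,s_2z_2,\dots,s_2z_\rho)$ with $z$ standard Gaussian, $s_1=|\phi(b)|_\Sigma$ and $s_2=|b-\delta|_\Sigma$. Both scales are at least $6v$. By (F2), the event in (6) therefore implies $|F(b)|\le6vN_\perp$. Applying (F1) separately to $z_1$ and to the other coordinates gives

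$$\mathbb P(|F(b)|\le3vN)\le C^\rho(v/s_1)(v/s_2)^{\rho-1}.\tag{7}$$

For $y\in\mathbb R^p$ and an integer $r>d$, projecting $y$ onto $\mathbb R^S$ and using polar coordinates gives

$$\int_{\mathbb R^S}\Big(\frac v{\max(R/2,|b-y|_\Sigma)}\Big)^rdb\le r\Big(\frac{2v}R\Big)^{r-d}.\tag{8}$$

There are three cases.

- If $\phi(b)$ is $b-\delta$ or $b$, bound (7) by $C^\rho[(v/s_1)^\rho+(v/s_2)^\rho]$ and use (8) with $r=\rho$.
- If $\phi=-\delta$ and $m\ge2$, use $v/s_1\le v/a\le\sqrt d\,v/R$ and (8) with $r=\rho-1$.
- If $\phi=-\delta$ and $m=1$, argue directly. A violation implies $a|z_1|\le2v(N_\perp+|z|)$, and the same holds with $z_1$ in place of $z$ if only the first row is projected in (F2). This has probability at most $C\sqrt\rho\,v/a\le C^\rho v/R$.

This proves (5). At most $2^d\binom pl$ supports have a given $l$. For $l\ge1$,

$$\binom pl\le(ep/l)^l\le e^d\omega^{lm},$$

so $\binom pl\,l^{-m/2}\le e^d(2M)^m$ by (F3). Summing (5) over $S$ proves the lemma. ∎

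**Lemma 5.** *Consider the event that some $b\in\mathbb R^D$ satisfies both*

$$\sum_{i\ge2}(x_i'(b-\delta))^2\le4|\xi|^2,\qquad|x_1'\delta|\le2|\xi_1|+|x_1'(b-\delta)|.\tag{9}$$

*Its probability is at most $C^{\rho/m}v/a$ if $m\ge2$, and at most $\eta+C^\rho(v/a)\log(1/\eta)$ if $m=1$.*

*Proof.* Let $k=|D|$, and represent $(x_{i,D},\xi_i)$ by a standard Gaussian $g_i\in\mathbb R^{k+1}$. Let $G$ have rows $g_2,\dots,g_\rho$, with $N$ as in (F2). Let $s_*$ be the smallest singular value of $G$ on the $k$-dimensional subspace that corresponds to $(\mathbb R^D,|\cdot|_\Sigma)$. Put $W=N/s_*\ge1$.

The first inequality in (9) gives

$$|b-\delta|_\Sigma\le2v(|g_1|+\|G\|_{\rm op})/s_*\le2vW(1+|g_1|/\sqrt\rho).$$

Write $x_1'\delta=|\delta|_\Sigma z_1$, and recall that $|\delta|_\Sigma\ge a\sqrt k$. The second inequality then gives

$$\frac{|z_1|}{|g_1|}\le\frac{4vW}{a\sqrt k}\Big(1+\frac{|g_1|}{\sqrt\rho}\Big).$$

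The left side is independent of $(|g_1|,W)$. It is below $t$ with probability at most $2t\sqrt k$: for $t\le1/2$, the event forces $|z_1|$ below $2t$ times an independent $\chi_k$ variable. Since $\mathbb E|g_1|\le\sqrt\rho$, the probability of (9) is at most $\mathbb E\min(1,16vW/a)$.

Suppose $W\ge1/t$ with $t\le1/4$. Then $|Gu|\le2tN$ on a cap of radius $t$ in the unit sphere of the subspace. Such a cap has normalized measure at least $\frac12(t/2)^{k-1}$ [12, Lemma 2.3]. For fixed $u$, (F2) and (F1) give

$$\mathbb P(|Gu|\le2tN)\le\mathbb P(|Gu|\le4tN_\perp)\le(Ct)^{\rho-1}.$$

Markov's inequality yields $\mathbb P(W\ge1/t)\le C^\rho t^{\rho-k}\le C^\rho t^m$. The last bound is trivial for $t>1/4$.

For $m\ge2$, integration gives $\mathbb EW\le2C^{\rho/m}$. For $m=1$, bound the expectation by $\eta+\int_\eta^1\mathbb P(16vW/a>y)\,dy$. ∎

### C Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* For $j=0,\dots,B'$, consider a pass started from the first $j$ entries of the true pattern. If the procedure errs, its first error occurs in one of these passes. There are at most $2B$ of them, so it suffices to show that each errs with probability at most $6\eta$.

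Fix $j$. Write $T=T_{j+1}$, $v=v_j$, and $\delta=\delta_{j+1}$ if $j<B'$. The starting time $s$ is now deterministic. Condition on the rows before $s$. For $s\le i\le\min(n,T+\rho-1)$,

$$r_i=1\{i\ge T\}X_i'\delta+\xi_i,\qquad\xi_i=\epsilon_i-X_i'(\tilde\gamma_j-\gamma_j).$$

The pairs $(X_i,\xi_i)$ are conditionally i.i.d. Gaussian, with $\operatorname{Var}\xi_i=v^2$.

*Early alarms.* Let $\pi_0$ be the conditional probability that a given row before $T$ is flagged. Unconditionally, its standardized residual is exactly standard Gaussian. With $y=\eta n^{-1/(\rho-1)}$, this gives $\mathbb E\pi_0\le e^{-\lambda^2/2}=\eta(y/2)^3$. Hence $\pi_0\le(y/2)^3$ except with probability $\eta$.

An alarm at $t<T$ needs $k/3$ flags among $k=\min(T-t,\rho-1)$ rows before $T$. This has conditional probability at most $2^k\pi_0^{k/3}\le y^k$. The probability of an early alarm is therefore at most

$$\eta+\sum_{k\ge1}y^k+ny^{\rho-1}\le4\eta .$$

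This settles $j=B'$. From now on let $j<B'$, and work on the event $v\le a/100$.

*Missed alarms.* Let $\pi_1$ be the conditional probability that a given row in $[T,T+\rho)$ is not flagged. Put $w^2=1+\operatorname{tr}(\Sigma P)$ and $z=r_i/\operatorname{sd}(r_i)$, and note that $\operatorname{sd}(r_i)\ge a-v\ge a/2$. Write $X_i=uz+X_\perp$ with $X_\perp$ independent of $z$. Since $uu'+\operatorname{Cov}X_\perp=\Sigma$,

$$\sqrt{1+X_i'PX_i}\le\sqrt{1+X_\perp'PX_\perp}+w|z|,$$

and the first term on the right has mean at most $w$. If $4\lambda\sigma w\le a$, an unflagged row thus has $|z|\le(4\lambda\sigma/a)\sqrt{1+X_\perp'PX_\perp}$. In every case $\pi_1\le4\lambda\sigma w/a$.

Suppose neither $T$ nor $T+1$ is an alarm. Then either both rows are unflagged, or one of them begins a run of $k\ge4$ rows inside $[T,T+\rho)$ of which more than $2k/3$ are unflagged. The conditional probability is at most

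$$\min\Big\{1,\ \pi_1^2+2\sum_{k\ge4}2^k\pi_1^{2k/3}\Big\}\le C\pi_1^{3/2}.$$

Given $P$, the ratio $v^2/(\sigma w)^2$ is a convex combination of $1$ and squared standard Gaussians. Concavity of the square root gives $\mathbb E[v\mid P]\ge\sqrt{2/\pi}\,\sigma w$. Hence $\|w\|_{3/2}\le2H$ by Lemma 2, and missed alarms contribute at most $C(\lambda\sigma H/a)^{3/2}$.

*Wrong date.* It remains to consider $t\in\{T,T+1\}$. If $t=s$, the date is correct. Otherwise take a union bound over the two deterministic windows, numbering the rows of each from $1$ to $\rho$.

Suppose Step 2 returns the wrong date together with a vector $b$. Comparison with the true pair $(T,\delta)$ gives $|F(b)|\le2|\xi|$, where $\phi(b)=b$ if $t=T$ and $\phi=-\delta$ if $t=T+1$. Comparison with $(T,b)$ involves only the first row. In the two cases it gives, respectively,

$$|\xi_1-x_1'b|\le|\xi_1|,\qquad|x_1'\delta+\xi_1|\le|x_1'(\delta-b)+\xi_1| .$$

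So both inequalities in (9) hold in either case. Consequently, either the conclusion of Lemma 4 fails or the event of Lemma 5 occurs.

*Wrong covariates.* On the window $[T,T+\rho)$, the vector $\hat b$ satisfies $|F(\hat b)|\le2|\xi|$ with $\phi(b)=b-\delta$. Under the conclusion of Lemma 4, $\hat D=D_{j+1}$ and

$$|\tilde\gamma_j+\hat b-\gamma_{j+1}|<a/100+a/4<a/2 .$$

Hence $\hat S=S_{j+1}$.

*Summation.* Put $\varepsilon=\sigma H/a$. By (2), $\varepsilon\le C_1^{-\rho/m}/\Psi$, where $C_1$ can be taken as large as we wish. By Lemma 2, $\mathbb E(v/a)\le\varepsilon$ and $\mathbb E(v/a)^m\le\varepsilon^m$. In particular $\mathbb P(v>a/100)\le100\varepsilon$. The pass therefore errs with probability at most

$$5\eta+C^{\rho/m}\varepsilon+C^\rho(M\varepsilon)^m+C(\lambda\varepsilon)^{3/2}+1\{m=1\}\,C^\rho\varepsilon\log(1/\eta).\tag{10}$$

For large $C_1$, the second and third terms are each at most $\eta/4$, by the definition of $\Psi$.

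Since $\log p=\log d+m\log\omega$, A2 and (F3) give $\log(n/\alpha)\le\kappa\rho(2+\log2M)$. Thus $\log(1/\eta)\le C\kappa\rho M$, and the last term of (10) is bounded like the third. Finally, Young's inequality gives

$$\lambda\eta^{-2/3}\le C\big(\eta^{-1}+(\rho^{-1}\log n)^{3/2}\big)\le C\kappa^{3/2}\Psi,$$

so the fourth term is also at most $\eta/4$. Hence (10) is at most $6\eta$. ∎

*Proof of Proposition 1.* The preceding proof uses only $12B\eta$ of the allowed error $\alpha=20B\eta$.

(a) Theorem 1 of [13] states that a matrix $X$ with $r$ independent $N(0,\Sigma)$ rows satisfies, with probability at least $1-Ce^{-cr}$,

$$\frac{|Xu|}{\sqrt r}\ge\frac{|u|_\Sigma}4-9\sqrt{\frac{\Lambda\log p}r}\sum_k|u_k|\quad\text{for all }u.$$

Apply this with $r=\rho-1$ to the windows for $t=T$ and $t=T+1$. Except with probability $\eta$, it holds on both, and $|\xi|\le2v\sqrt r$ on both.

When also $v\le a/100$, the vector $\delta$ is feasible in (3). The error $u$ of the solution then satisfies $\sum_k|u_k|\le2\sqrt d\,|u|$, and so $|u|/8\le|Xu|/\sqrt r\le a/25$. Thresholding finds the signed support of $\delta$. The analysis of Steps 2 and 3 used only that the search set contains $\delta$ and lies in $\mathcal F$, so it still applies. In this regime $\rho/m$, $H$ and $M$ are bounded, which gives the last claim.

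(b) Let $m_0=\rho_0-K$. Then $m_0\ge m$, $\rho_0\le2m_0$ and $K/m_0\le d/m$. Lemma 4, with parameters $(K,\rho_0)$ and $v=\sigma$, bounds the probability of a wrong initialization by $(CM\sigma/a)^{m_0}\le\eta$. In the proof of Lemma 2 for $j\le L$, include the initial block with its $\rho_0$ rows. It appends $K$ columns with $\nu_k\ge\rho_0-K+1\ge q+K$, which Lemma 3(b) allows. The rest is unchanged. ∎

### D Proof of Theorem 2

We first bound the error on one block, using the grouped supports of sparse superposition codes [14]. A volume argument gives a constant error for a large dictionary. Subsampling then transfers it to smaller dictionaries.

**Lemma 6.** *Let $X$ be a standard Gaussian matrix with $\rho$ rows and $d$ groups of $k\ge2$ columns. Independently, let $S$ pick one column uniformly from each group, and let $\delta$ be uniform on $[a,2a]^d$. Let $(V,\zeta)$ be independent of these, where $V\succeq I$ has a rotation-invariant law and $\zeta\mid V\sim N(0,\sigma^2V)$. Suppose $\mathbb E|\zeta|\le C_2a\sqrt{d\rho}$. Put $\Delta=\mathbb E\det(V_m)^{-1/2}$, where $V_m$ is the leading $m\times m$ submatrix.*

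*Then every estimator of $S$ from $X$, $V$ and $r=X_S\delta+\zeta$ errs with probability at least*

$$\frac14\min\Big\{1,\ \frac{c^\rho(k-1)^d}{\Delta}\Big(\frac\sigma{a\sqrt d}\Big)^m\Big\},$$

*where $c$ depends only on $C_2$.*

*Proof.* First allow $k_*\ge k$ columns per group. Let the $m$ columns of $U$ be an orthonormal basis of the orthogonal complement of the range of $X_S$. Decompose $r$ into $U'r=U'\zeta$ and its component in that range. This shows that the density of $r$ given $(X,V,S)$ is at most

$$a^{-d}(2\pi\sigma^2)^{-m/2}J_S,\qquad J_S=\det(X_S'X_S)^{-1/2}\det(U'VU)^{-1/2}.$$

Since $\mathbb E\chi_\nu^{-1}\le2/\sqrt\nu$ for $\nu\ge2$,

$$\mathbb EJ_S=\Delta\prod_{\nu=m+1}^\rho\mathbb E\chi_\nu^{-1}\le\Delta\,(4e/d)^{d/2}.$$

By Markov's inequality, with probability at least $1/2$ we have both $J_S\le4\mathbb EJ_S$ and $|r|\le4(2+C_2)a\sqrt{d\rho}$. The ball of this radius has volume at most $(Ca\sqrt d)^\rho$. Given $(X,V)$, the decision regions of the $k_*^d$ supports are disjoint. The success probability is therefore at most

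$$\frac12+\frac{\Omega}{4k_*^d},\qquad\Omega=C^\rho\Delta(a\sqrt d/\sigma)^m .$$

Take $k_*=\max(k,\lceil\Omega^{1/d}\rceil)$, so that the Bayes error is at least $1/4$. If $k_*=k$ we are done.

Otherwise, note that the Bayes rule maximizes the likelihood of a candidate $S'$, which depends only on $(r,V,X_{S'})$. Break ties with independent continuous labels. In each group, keep the true column and $k-1$ uniformly chosen other columns, in random order. This produces the experiment with $k$ columns per group. Any candidate that beat the truth survives with probability at least

$$\Big(\frac{k-1}{k_*-1}\Big)^d\ge\frac{(k-1)^d}\Omega,$$

and it then still beats the truth. ∎

*Proof of (a).* Form $\lfloor B/2\rfloor\ge B/3$ disjoint cells of $2\rho+1$ rows. The path will vanish outside the cells and on the last $\rho$ rows of each. Put independent, identical priors on the cells. If the Bayes error in one cell is $e_0\ge4\alpha/B$, then

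$$R(a)\ge1-(1-e_0)^{B/3}\ge1-e^{-4\alpha/3}>\alpha .$$

For the first prior, coefficient $1$ equals $a$ from row $1$ or row $2$ of the cell, with equal probabilities, through row $\rho+1$. Only row $1$ distinguishes the two cases. With $z$ standard Gaussian,

$$e_0=\mathbb E\,\Phi\Big(-\frac{a|z|}{2\sigma}\Big)=\frac1\pi\arctan\frac{2\sigma}a\ge\frac14\min\Big(1,\frac\sigma a\Big).$$

This covers $a/\sigma\le B/(16\alpha)$, and in particular $a\le\sigma$.

For $a>\sigma$, put the prior of Lemma 6 on rows $2,\dots,\rho+1$, with $V=I$, $C_2=1$ and $k=\lfloor p/d\rfloor$. Since $k-1\ge p/(3d)$, we obtain $e_0\ge4\alpha/B$ whenever

$$\frac a\sigma\le\frac{c^{\rho/m}}{\sqrt d}\Big(\frac B\alpha\Big(\frac pd\Big)^d\Big)^{1/m}.$$

The two ranges together prove (a).

*Proof of (b).* Place a single jump at time $n-d+1$. Its support is one of two disjoint $d$-sets, and its values are uniform on $[a,2a]^d$. With a positive probability depending only on $d$, both $d\times d$ design matrices are so close to the identity that the two laws of the noiseless response are within total variation distance $1/2$. This event does not depend on $a$, and adding noise cannot increase the distance. On it, every test errs with probability at least $1/4$.

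*Proof of (c).* End the sample with $h$ blocks of length $\rho$. Each of the first $h-1$ activates $d$ new, known covariates, whose coefficients are independent $N(0,\tau^2)$ variables and then stay constant. The last jump has the prior of Lemma 6 on the unused covariates, with $k-1=\lfloor p/(2d)\rfloor\ge p/(4d)$. As $\tau\to\infty$, the prior probability of $\mathcal C(a)$ tends to one.

The design $A$ of the known covariates on the first $h-1$ blocks is an $(h-1)$-staircase, after reordering columns. Let $Z$ be their design on the last block. Condition on the earlier data and on $Z$, and subtract the posterior mean contribution of these covariates. What remains is the experiment of Lemma 6 with

$$V=I+Z(A'A+\sigma^2\tau^{-2}I)^{-1}Z'.$$

Lemma 3(a), bounded convergence and Jensen's inequality give

$$\lim_{\tau\to\infty}\Delta\le\prod_{i=1}^d\prod_{r=1}^{h-1}\Big(\frac{rm+i}{(r+1)m+i}\Big)^{1/2}=\prod_{i=1}^d\Big(\frac{m+i}{hm+i}\Big)^{1/2}\le\Big(\frac2h\Big)^{d/2},$$

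where we used $m\ge d$. Lemma 3(b) and the concavity bound used for $w$ in Appendix C give

$$\mathbb E|\zeta|\le\sigma\sqrt\rho\ \mathbb E\big(1+\operatorname{tr}(A'A)^{-1}\big)^{1/2}\le C\sigma\sqrt\rho\,h^{d/(2m)}\le Ca\sqrt{d\rho}.$$

Lemma 6 thus applies with an absolute constant $C_2$. Letting $\tau\to\infty$ proves (c). ∎
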